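# LEGENDRE FUNCTIONS WITHOUT REFLEXIVITY: GENERIC DUALITY AND GENERIC ZONE CONSISTENCY

Claude

*Autonomous unpublished manuscript*

On a reflexive Banach space, the gradient of a Legendre function $f$ maps onto $\operatorname{int}\operatorname{dom}f^*$, and Bregman projections exist for all closed convex sets meeting $\operatorname{int}\operatorname{dom}f$. These conclusions are examined without reflexivity, for generic values of the gradient. Two different thresholds appear. Under the convex point of continuity property, a generic element of $\operatorname{int}\operatorname{dom}f^*$ is the gradient at a point that can be projected onto countably many such sets, prescribed in advance. Under the Radon–Nikodým property, that point can be projected repeatedly onto all such sets whose barrier cones lie in a prescribed σ-compact subspace. In separable spaces, each property is necessary for the corresponding conclusion to hold for all Legendre functions. The Radon–Nikodým property is already forced by single projections onto a family of parallel hyperplanes. The first result rests on a linear variational principle for strictly convex functions that is valid beyond Radon–Nikodým spaces.

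*Keywords:* Bregman projection; convex point of continuity property; essentially strictly convex; Legendre function; Radon–Nikodým property; variational principle; zone consistent.

Mathematics Subject Classification 2020: Primary 52A41; Secondary 46B22, 46G05, 49J50, 90C25

## 1. Introduction

### 1.1. Legendre functions (in reflexive spaces)

Bauschke, Borwein and Combettes [2] call a proper lower semicontinuous convex function $f$ on a Banach space

- *essentially smooth*, when $\partial f$ is single-valued and locally bounded on its domain;
- *essentially strictly convex*, when $(\partial f)^{-1}$ is locally bounded on its domain and $f$ is strictly convex on the convex subsets of $\operatorname{dom}\partial f$;
- *Legendre*, when it has both properties.

Let $f$ be Legendre. We call a closed convex set $C$ *admissible* if it meets $\operatorname{int}\operatorname{dom}f$. The *Bregman projection* of $y\in\operatorname{int}\operatorname{dom}f$ onto $C$ is
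$$P_Cy=\operatorname*{argmin}_{x\in C}\ \big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).$$
Two principal results of [2] assume reflexivity. First, $\nabla f$ is a bijection from $\operatorname{int}\operatorname{dom}f$ onto $\operatorname{int}\operatorname{dom}f^*$, with inverse $\nabla f^*$ [2, Theorem 5.10]. Second, $f$ is *zone consistent*: for admissible $C$, the set $P_Cy$ is a single point of $\operatorname{int}\operatorname{dom}f$ [2, Corollary 7.9].

### 1.2. A question: can the starting point replace reflexivity?

Both results fail in nonreflexive spaces. The conjugate of a Legendre function need not be smooth [2, Example 6.7]. By James's theorem, a squared norm omits some slopes, and some hyperplane has no point nearest to the origin.

The user of a projection method is nevertheless free to choose the starting point $y$. This point enters only through its *slope* $z=\nabla f(y)$, so one may hope that most slopes work. The hope can be understood in two ways:

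- The constraints are fixed, and a generic slope should admit a projection onto each of them.
- Only the directions of the constraints are fixed, and a generic slope should work for all right-hand sides and all subsequent steps.

### 1.3. Objective in this paper

*Our aim is to identify the separable Banach spaces in which every Legendre function meets the first, respectively the second, requirement, and to prove the positive results without separability.*

### 1.4. Standing assumptions

From now on,
$$\boxed{X\neq\{0\}\text{ is a real Banach space}}$$
and
$$\boxed{f\colon X\to\left]-\infty,+\infty\right]\text{ is proper, lower semicontinuous and convex, with }V=\operatorname{int}\operatorname{dom}f^*.}$$
A statement holds for *generic* $z\in V$ if it fails only on a meagre set. Genericity always refers to the norm topology of $X^*$.

### 1.5. Summary of the main results

The space $X$ has

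- the *Radon–Nikodým property* (RNP), if every nonempty bounded set has slices of arbitrarily small diameter;
- the *convex point of continuity property* (CPCP), if every nonempty closed bounded convex set has a *point of continuity*, that is, a point at which its identity map is weak-to-norm continuous.

Reflexivity implies the RNP, and the RNP implies the CPCP. The space $\ell_1$ has the RNP. The predual of the James tree space has the CPCP but not the RNP [4, 10]. The spaces $c_0$ and $L_1[0,1]$ have neither property.

Our results are as follows.

**(Variational principle.)** Suppose $X$ has the CPCP and no function $f-z$ has two minimizers. Then $f^*$ is generically Fréchet differentiable on $V$ (Theorem 3.2).

**(Generic duality.)** Under the CPCP, every Legendre function meets the first requirement, for countably many admissible sets (Theorem 6.1). Among separable spaces, this characterizes the CPCP (Corollary 6.2).

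**(Generic zones.)** Under the RNP, every Legendre function meets the second requirement, for admissible sets with barrier cones in a fixed σ-compact subspace (Theorem 6.3). Among separable spaces, this characterizes the RNP, even if one asks only for a single projection onto each hyperplane with one given normal (Corollary 6.6).

For arbitrary convex functions, generic Fréchet differentiability of the conjugate is equivalent to the RNP; see Collier [7] and Stegall [20]. Theorem 3.2 shows that strict convexity lowers this threshold. Its closest predecessors are the theorem of Deville, Godefroy, Hare and Zizler [9], which passes from Gâteaux to dense Fréchet differentiability under the weak\* CPCP of the dual, and Hare's dual description of the CPCP [13]. Gâteaux differentiability of $f^*$ is unavailable here, by the example cited above. For other work on Legendre functions and attained slopes in nonreflexive spaces, see [3, 18, 21].

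### 1.6. Organization of the paper

Section 2 collects the tools. The variational principle is proved in Sec. 3, and Sec. 4 treats σ-compact families of slopes. Two classes of counterexamples are built in Sec. 5. The consequences for Bregman projections are drawn in Sec. 6.

### 1.7. Notation

We regard $X$ as a subspace of $X^{**}$. The closed unit ball is $B_X$, and $B(x;r)$ denotes a closed ball. The indicator, support and distance functions of a set $C$ are $\iota_C$, $\sigma_C$ and $d_C$. Its normal cone is $N_C$, and its *barrier cone* is $\operatorname{dom}\sigma_C$. The space $X\times\mathbb R$ carries the maximum norm.

A *slice* of $C$ is a nonempty set $\{x\in C:\langle u,x\rangle>c\}$. For subsets of a bidual, $u$ is taken from the dual. A minimizer is *strong* if every minimizing sequence converges to it in norm. Weak convergence is written $\rightharpoonup$.

## 2. Facts

We use the sum rule and Fenchel duality under the usual continuity hypothesis [22].

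### 2.1. Convex functions

**Fact 2.1.**

(i) $f-z$ is coercive if and only if $z\in V$.

(ii) $f$ is supercoercive if and only if $f^*$ is bounded above on bounded sets. In this case $\partial f^*$ is bounded on bounded sets.

(iii) $f$ is essentially smooth if and only if $\operatorname{int}\operatorname{dom}f\ne\emptyset$ and $\partial f$ is single-valued on its domain. In this case $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f$, and $f$ is Gâteaux differentiable there.

(iv) If $f^*$ is strictly convex, then $\partial f$ is single-valued on its domain.

*Proof.* See [2, Fact 3.1, Theorems 3.3 and 5.6, Lemma 5.1]. □

**Fact 2.2 (Brøndsted–Rockafellar).** If $f(x)-\langle z,x\rangle\le\inf(f-z)+1$ and $\varepsilon>0$, then there are $x'$ and $z'\in\partial f(x')$ with $\|x'-x\|\le1/\varepsilon$ and $\|z'-z\|\le\varepsilon$.

*Proof.* See [17, Theorem 3.17]. □

**Fact 2.3 (Asplund–Rockafellar).** Let $z\in V$. Then $f^*$ is Fréchet differentiable at $z$ if and only if $f-z$ has a strong minimizer. The derivative is then this minimizer.

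*Proof.* See [1] and [22, Secs. 3.3 and 3.9]. □

**Lemma 2.4.** *Suppose $f$ is Legendre.*

(i) *$\emptyset\ne\operatorname{ran}\nabla f\subseteq V$.*

(ii) *Let $C$ be admissible and $z\in X^*$. Then $x$ minimizes $f-z$ on $C$ if and only if $x\in C\cap\operatorname{int}\operatorname{dom}f$ and $z-\nabla f(x)\in N_C(x)$. There is at most one such $x$. In particular, $\nabla f$ is injective.*

*Proof.* (i) Let $z\in\operatorname{ran}\nabla f$, and choose $\varepsilon>0$ such that $(\partial f)^{-1}(B(z;\varepsilon))$ is bounded. By Fact 2.2, the set $\{f-z\le\inf(f-z)+1\}$ is bounded. Convexity makes $f-z$ coercive, so $z\in V$.

(ii) The equivalence follows from the sum rule and Fact 2.1(iii). Thus the minimizers form a convex subset of $\operatorname{dom}\partial f$ on which $f$ is affine. Such a set has at most one point. □

### 2.2. Slices and category

**Fact 2.5 (Lin–Lin–Troyanski).** An extreme point of a closed bounded convex set that is also a point of continuity lies in slices of arbitrarily small diameter.

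*Proof.* See [15]. □

**Fact 2.6 (Choquet).** In a weak\* compact convex set, the slices containing a given extreme point form a base of its relative weak\* neighbourhoods.

*Proof.* See [6, Proposition 25.13]. □

**Fact 2.7.** $X$ has the CPCP if and only if every nonempty bounded convex set has nonempty relatively weakly open subsets of arbitrarily small diameter.

*Proof.* For necessity, use a point of continuity of the closure. For sufficiency, let $C$ be nonempty, closed, bounded and convex. Choose successively nonempty convex relatively weakly open sets $U_n\subseteq C$ with $\operatorname{cl}U_{n+1}\subseteq U_n$ and $\operatorname{diam}U_n\to0$. Their common point is a point of continuity. □

**Fact 2.8 (Banach–Mazur game).** Two players alternately choose nonempty open sets $U_1\supseteq U_1'\supseteq U_2\supseteq\cdots$ in $X^*$. If the second player has a strategy ensuring $\bigcap_nU_n\subseteq G$, then $G$ is residual.

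*Proof.* See [16]. □

## 3. Strict Convexity and Points of Continuity

The CPCP supplies points of continuity but gives no control over their slopes. We obtain this control from a Lipschitz envelope.

**Theorem 3.1.** *Suppose $X$ has the CPCP, $z_0\in V$ and $r>0$. Then there are $x\in X$ and $z\in\partial f(x)\cap B(z_0;r)$ such that $(x,f(x))$ is a point of continuity of $\operatorname{epi}f$.*

*Proof.* We may assume $z_0=0$. Since $f^*$ is continuous at $0$, after decreasing $r$ we have $f\ge2r\|\cdot\|-\beta$ for some $\beta$. Put
$$g(p)=\inf_{x\in X}\big(f(x)+r\|p-x\|\big).$$
Then $g$ is finite, convex and Lipschitz, and $g\ge r\|\cdot\|-\beta$. Fix $\gamma>g(0)$, and let $p$ be a point of continuity of the closed bounded convex set $\{g\le\gamma\}$. We claim that, for nets,
$$p_\alpha\rightharpoonup p\quad\text{and}\quad\limsup g(p_\alpha)\le g(p)\qquad\Longrightarrow\qquad p_\alpha\to p.\tag{3.1}$$
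Indeed, such a net is eventually bounded, and
$$t_\alpha=\frac{\max\{0,g(p_\alpha)-\gamma\}}{\gamma-g(0)}\to0.$$
By convexity, $g((1-t_\alpha)p_\alpha)\le\gamma$ eventually. The points $(1-t_\alpha)p_\alpha$ converge weakly to $p$, hence in norm. This proves (3.1).

Next we show that the infimum defining $g(p)$ is attained. Let $f(x_n)+r\|p-x_n\|\to g(p)$. Both $(x_n)$ and $(f(x_n))$ are bounded, and we may assume that the latter converges. Suppose $(x_n)$ has no convergent subsequence. After a further extraction, $\|x_m-x_n\|\ge\delta>0$ whenever $m\ne n$.

Bounded sets are weakly totally bounded. Hence every weak neighbourhood of $0$ contains differences $x_m-x_n$ with $m\neq n$ and both indices arbitrarily large. This gives a net $p+x_m-x_n\rightharpoonup p$ along which
$$g(p+x_m-x_n)\le f(x_m)+r\|p-x_n\|\to g(p),$$
contrary to (3.1). So a subsequence converges to some $x$. By lower semicontinuity, $x$ minimizes $f+r\|p-\cdot\|$, and the sum rule yields $z\in\partial f(x)$ with $\|z\|\le r$.

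Finally, let $(x_\alpha,\rho_\alpha)\rightharpoonup(x,f(x))$ in $\operatorname{epi}f$. Then $p+x_\alpha-x\rightharpoonup p$, and
$$g(p+x_\alpha-x)\le\rho_\alpha+r\|p-x\|\to g(p).$$
By (3.1), $x_\alpha\to x$. □

**Theorem 3.2 (Variational Principle).** *Suppose $X$ has the CPCP, and $f-z$ has at most one minimizer for each $z\in V$. Then the set of $z\in V$ for which $f-z$ has a strong minimizer is a dense $G_\delta$ subset of $V$. The conjugate $f^*$ is Fréchet differentiable on this set.*

*Proof.* For $z\in V$ and $\eta,\varepsilon>0$, put
$$M(z,\eta)=\{x:f(x)-\langle z,x\rangle+f^*(z)<\eta\},$$
$$O_\varepsilon=\{z\in V:\operatorname{diam}M(z,\eta)<\varepsilon\text{ for some }\eta>0\}.$$
By completeness and lower semicontinuity, the set in the statement is $\bigcap_nO_{1/n}$. It suffices to show that $O_\varepsilon$ is open and dense in $V$.

*Openness.* Let $z\in V$. Then $f^*$ is continuous at $z$, and $f-z\ge2r\|\cdot\|-\beta$ for some $r>0$ and $\beta$. Consequently,
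$$\text{the sets }M(z',1)\text{ are uniformly bounded for }z'\text{ near }z.\tag{3.2}$$
For fixed $\eta\le1$, it follows that $M(z',\eta/2)\subseteq M(z,\eta)$ when $z'$ is close to $z$. So $O_\varepsilon$ is open.

*Density.* It is enough to approximate a slope $z\in V$ furnished by Theorem 3.1. Translating and subtracting an affine function, we may assume that $z=0$, $x=0$ and $f(0)=0$. Then $f\ge0$ and $f^*\ge0$.

The set $L=\{(w,\rho):f(w)\le\rho\le1\}$ is closed, bounded and convex. By hypothesis, the origin is its only point with $\rho=0$. Thus the origin is an extreme point of $L$, as well as a point of continuity. Fact 2.5 gives $u\in X^*$, $\gamma\in\mathbb R$ and $\delta>0$ such that
$$S=\{(w,\rho)\in L:\langle u,w\rangle+\gamma\rho>-\delta\}$$
has diameter less than $\varepsilon$.

Let $t>0$ and $w\in M(tu,t\delta)$. Then $0\le f(w)<t(\langle u,w\rangle+\delta)$. If $t$ is small, (3.2) shows that $f(w)\le1$ for all such $w$. If also $1/t\ge-\gamma$, then
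$$\langle u,w\rangle+\gamma f(w)>(1/t+\gamma)f(w)-\delta\ge-\delta.$$
Hence $(w,f(w))\in S$. Therefore $tu\in O_\varepsilon$ for all small $t>0$.

The last assertion is Fact 2.3. □

**Remark 3.3.** The uniqueness hypothesis holds for every essentially strictly convex function [2, Lemma 5.1(ii)]. It cannot be omitted in any space lacking the RNP: take the indicator function of a closed bounded convex set with no small slices.

## 4. Simultaneous Attainment

We now make a whole σ-compact family of slopes attained at once. The idea of removing weak\* compact convex sets that lie at positive distance from the space comes from Ghoussoub and Maurey's work on separable spaces [11, 12]. Here a game selects the countably many sets that matter, so separability is not needed.

**Lemma 4.1.** *Let $E$ be a Banach space with the RNP, let $D\subseteq E^{**}$ be nonempty, weak\* compact and convex, and let $\varepsilon>0$. There are $u\in E^*$ and $c<\sigma_D(u)$ such that*
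$$T=\{\zeta\in D:\langle u,\zeta\rangle\ge c\}$$
*either has positive distance from $E$ or lies in a ball of radius $\varepsilon$ centred in $E$.*

*Proof.* Suppose all such sets $T$ have distance zero from $E$. Consider the bounded convex set $A=\{e\in E:d_D(e)\le1\}$. Given $u\in E^*$ and $0<\eta<1$, there are $\zeta\in D$ and $e\in E$ with $\langle u,\zeta\rangle\ge\sigma_D(u)-\eta$ and $\|e-\zeta\|<\eta$. Then $e+(1-\eta)B_E\subseteq A$. Hence $\sigma_A=\sigma_D+\|\cdot\|$ on $E^*$, so the weak\* closure of $A$ is $D+B_{E^{**}}$.

Choose a slice $\{e\in A:\langle u,e\rangle>\sigma_A(u)-2\eta\}$ of diameter at most $\varepsilon/2$. By weak\* lower semicontinuity of the norm, the corresponding slice of $D+B_{E^{**}}$ obeys the same bound. It contains $T+b$, where $c=\sigma_D(u)-\eta$ and $b\in B_{E^{**}}$ satisfies $\langle u,b\rangle=\|u\|$. Thus $\operatorname{diam}T\le\varepsilon/2$. As $T$ has distance zero from $E$, the second alternative holds. □

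Write $\Gamma$ for the weak\* closure of $\operatorname{epi}f$ in $X^{**}\times\mathbb R$.

**Theorem 4.2.** *Suppose $X$ has the RNP and $\Sigma\subseteq X^*$ is σ-compact. Then a generic $z\in X^*$ has the following property. Whenever $z'\in z+\Sigma$ and $(\xi,\rho)\in\Gamma$ satisfy*
$$\langle z',\xi\rangle-\rho=f^*(z'),$$
*there is $x\in X$ such that $z'\in\partial f(x)$ and $\langle q,x\rangle=\langle q,\xi\rangle$ for all $q\in\Sigma$.*

*Proof.* The space $E=X\times\mathbb R$ has the RNP. For $w\in X^*$, write $\widehat w=(w,-1)\in E^*$, so that $\sigma_\Gamma(\widehat w)=f^*(w)$.

*Step 1: slicing.* For $m\geq1$, let $D_m=\Gamma\cap mB_{E^{**}}$. Apply Lemma 4.1 by transfinite recursion, with $\varepsilon=1/m$. At stage $j$, apply it to
$$\{\zeta\in D_m:\langle u_i,\zeta\rangle\le c_i\text{ for all }i<j\},$$
provided this set is nonempty, and obtain $u_j$, $c_j$ and $T_j$. Each stage removes a point, so the process stops. We obtain a well-ordered set $J_m$ such that the half-spaces $\{u_j>c_j\}$, $j\in J_m$, cover $D_m$. Let $J$ be the disjoint union of the sets $J_m$.

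Call $j$ *remote* if $T_j$ has positive distance from $E$. By Hahn–Banach, a point of $E$ is equally distant from $\Gamma$ and from $\operatorname{epi}f$. So for each nonremote $j\in J_m$ we can choose $e_j\in\operatorname{epi}f$ with $T_j\subseteq B(e_j;3/m)$.

For $A\subseteq J$ and $j\in J_m$, put
$$T_j^A=\{\zeta\in D_m:\langle u_j,\zeta\rangle\ge c_j,\ \ \langle u_i,\zeta\rangle\le c_i\text{ for }i\in A\cap J_m,\ i<j\}\supseteq T_j.$$
Call a pair of countable sets $A\subseteq J$, $N\subseteq E^*$ *saturated* if:

(a) for each $m$, the half-spaces $\{u_j>c_j\}$ with $j\in A\cap J_m$ cover $D_m$;

(b) $\sigma_{T_j^A}(\pm u)=\sigma_{T_j}(\pm u)$ for all $j\in A$ and $u\in N$;

(c) for nonremote $i,j\in A$, some $u\in N\cap B_{E^*}$ satisfies $\langle u,e_i-e_j\rangle=\|e_i-e_j\|$.

By compactness, each instance of (a) requires only finitely many indices. Compactness also shows that $\sigma_{T_j}(u)$ is the infimum of $\sigma_{T_j^A}(u)$ over finite $A$, so each instance of (b) requires only countably many. Adding witnesses in countably many rounds, we can enlarge any countable pair to a saturated one. The union of an increasing sequence of saturated pairs is saturated.

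*Step 2: recovering a point of $E$.* Let $(A,N)$ be saturated. Suppose $\widehat w\in\operatorname{cl}N$ and $\zeta\in\Gamma$ satisfy
$$\langle\widehat w,\zeta\rangle>\sigma_{T_j}(\widehat w)\quad\text{for all remote }j\in A.\tag{4.1}$$
We claim that some $e\in\operatorname{epi}f$ agrees with $\zeta$ on $\operatorname{cl}N$.

For $m\ge\|\zeta\|$, let $j(m)$ be the first $j\in A\cap J_m$ with $\langle u_j,\zeta\rangle>c_j$. Then $\zeta\in T^A_{j(m)}$. By (b) and continuity,
$$\langle\pm u,\zeta\rangle\le\sigma_{T_{j(m)}}(\pm u)\qquad(u\in\operatorname{cl}N).$$
In view of (4.1), $j(m)$ is not remote. Hence $|\langle u,\zeta-e_{j(m)}\rangle|\le3\|u\|/m$ for $u\in\operatorname{cl}N$. By (c),
$$\|e_{j(m)}-e_{j(k)}\|\le3/m+3/k.$$
The limit $e$ of this Cauchy sequence proves the claim.

*Step 3: avoiding a remote set.* Let $j$ be remote and let $Q\subseteq X^*$ be compact. The function $h_j(w)=\sigma_{T_j}(\widehat w)$ is Lipschitz, and $h_j\le f^*$. Since $f^*-h_j$ is lower semicontinuous, the set
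$$O(j,Q)=\{z:h_j(z+q)<f^*(z+q)\text{ for all }q\in Q\}$$
is open. We show that it is dense.

The projection $P$ of $T_j$ onto $X^{**}$ has distance $2\delta>0$ from $X$. Fix $z\in X^*$ and $t>0$. For each $q\in Q$ there is $x\in\operatorname{dom}f$ with
$$\langle z+q,x\rangle-f(x)>h_j(z+q)-t\delta.$$
This condition is open in $q$, so finitely many points $x$ serve all of $Q$. Let $F$ be their span.

The weak\* closed convex set $P+F$ misses $\delta B_{X^{**}}$. Separation gives $v\in X^*$ of norm one such that $v=0$ on $F$ and $v\le-\delta$ on $P$. Therefore
$$f^*(z+tv+q)>h_j(z+q)-t\delta\ge h_j(z+tv+q)\qquad(q\in Q).$$
Thus $z+tv\in O(j,Q)$.

*Step 4: the game.* Write $\Sigma=\bigcup_nQ_n$ with $(Q_n)$ increasing and compact, and let $\Sigma_0$ be a countable dense subset of $\Sigma$.

Given $U_n$, the second player picks $z_n\in U_n$ and a saturated pair $(A_n,N_n)$. This pair is to contain the previous one, together with $\widehat{z_n+q}$ and $(q,0)$ for all $q\in\Sigma_0$. The player enumerates $A_n$ and replies with
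$$U_n'=U_n\cap\operatorname{int}B(z_n;1/n)\cap\bigcap_jO(j,Q_n).$$
Here $j$ runs through the remote indices among the first $n$ members of each of $A_1,\dots,A_n$. The move is legal by Step 3.

Let $z\in\bigcap_nU_n$, and put $A=\bigcup_nA_n$ and $N=\bigcup_nN_n$. Since $z_n\to z$, the closure of $N$ contains $\widehat{z+q}$ and $(q,0)$ for all $q\in\Sigma$. Moreover, $h_j<f^*$ on $z+\Sigma$ for every remote $j\in A$.

For $z'$ and $\zeta=(\xi,\rho)$ as in the statement, (4.1) therefore holds with $w=z'$. Step 2 gives $(x,\rho')\in\operatorname{epi}f$ such that $\langle z',x\rangle-\rho'=f^*(z')$ and $x$ agrees with $\xi$ on $\Sigma$. In particular, $z'\in\partial f(x)$. Fact 2.8 completes the proof. □

## 5. Legendre Functions: Counterexamples

In this section,
$$\boxed{X\text{ is separable.}}$$

### 5.1. Smoothing

The following is a version for functions of a renorming device used in [8]; see also [14, Lemma 2.2].

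**Lemma 5.1.** *Let $\varphi\colon X\to\mathbb R$ be continuous, strictly convex and supercoercive. Let $\Lambda\colon\ell_2\to X$ be a bounded operator with dense range. Then*
$$f(x)=\min_{\theta\in\ell_2}\Big(\varphi(x-\Lambda\theta)+\tfrac12\|\theta\|^2\Big)\tag{5.1}$$
*is a finite supercoercive Legendre function, and $\operatorname{ran}\nabla f=\operatorname{ran}\partial\varphi$.*

*Proof.* The minimum exists by coercivity and weak lower semicontinuity. The function $f$ is convex and bounded below, and $f\le\varphi$, so $f$ is continuous. Distinct points have distinct optimal decompositions $k+\Lambda\theta$, and $\varphi(k)+\frac12\|\theta\|^2$ is strictly convex in $(k,\theta)$. Hence $f$ is strictly convex.

The conjugate $f^*=\varphi^*+\frac12\|\Lambda^*\cdot\|^2$ is strictly convex and bounded on bounded sets. By Fact 2.1, $f$ is supercoercive and Legendre. Finally, $f-z$ attains its infimum if and only if
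$$\big(\varphi(k)-\langle z,k\rangle\big)+\big(\tfrac12\|\theta\|^2-\langle z,\Lambda\theta\rangle\big)$$
does, and the second summand always has a minimizer. □

### 5.2. Spaces without the CPCP

The category argument in the next proof is due to Bourgain and Stegall; see [5, Theorem 3.5.5].

**Theorem 5.2.** *Suppose the separable space $X$ fails the CPCP. Then there is a finite supercoercive Legendre function $f$ such that $\operatorname{ran}\nabla f$ is meagre in $X^*$. Moreover, for each closed hyperplane $H$, the slopes $z$ for which $f-z$ attains its infimum on $H$ form a meagre set.*

*Proof.* By Fact 2.7, there are $\delta>0$ and a nonempty bounded convex set $K$ whose nonempty relatively weakly open subsets all have diameter greater than $2\delta$. Let $(a_n)\subseteq B_{X^*}$ separate points, and put
$$h(x)=\sum_n2^{-n}\langle a_n,x\rangle^2,\qquad\varphi=d_K^2+h.$$
The function $h$ is strictly convex, and weakly continuous on bounded sets. Define $f$ by (5.1). It is bounded, hence Lipschitz, on bounded sets.

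Let $x\in X$, let $\eta>0$, and let $O$ be a weak neighbourhood of $0$. Pick $k\in K$ with $\|x-k\|^2<d_K(x)^2+\eta/2$. The points $k'\in K$ such that
$$k'-k\in O\quad\text{and}\quad h(x+k'-k)<h(x)+\eta/2$$
form a relative weak neighbourhood of $k$. So one of them gives a vector $d=k'-k\in O$ with
$$\delta<\|d\|\le\operatorname{diam}K,\qquad\varphi(x+d)<\varphi(x)+\eta.$$
By (5.1), $f$ inherits this property of $\varphi$.

Let $H$ be $X$ or a hyperplane $\{a=b\}$, and put $F=f+\iota_H$. In the second case fix $e$ with $\langle a,e\rangle=1$, and replace $d$ by $d-\langle a,d\rangle e$. Taking $O$ small, we find that for all $z\in X^*$, $x\in H$ and $\eta>0$, there is $x'\in H$ with
$$\|x'-x\|>3\delta/4,\qquad(F-z)(x')<(F-z)(x)+\eta.\tag{5.2}$$

Let $(v_n)$ be dense in $H$. Every slope attained on $H$ belongs to one of the closed sets
$$R_n=\{z:F^*(z)=(F+\iota_{B(v_n;\delta/4)})^*(z)\}.$$
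Suppose $B(z;r)\subseteq R_n$ with $r>0$. Then $F^*(z+u)\le F^*(z)+\langle u,v_n\rangle+r\delta/4$ for $\|u\|\le r$. The Fenchel–Young inequality gives
$$F(x)-\langle z,x\rangle+F^*(z)\ge r\big(\|x-v_n\|-\delta/4\big).$$
Thus all sufficiently good approximate minimizers of $F-z$ lie in $B(v_n;\delta/3)$, which contradicts (5.2). Each $R_n$ is therefore nowhere dense. □

### 5.3. Spaces with the CPCP but without the RNP

Here the range of the gradient is always residual, so the obstruction has to be finer. We use a separated bush. Its construction from extreme points in the bidual follows the method of Schachermayer's work on the Krein–Milman property [19]. We need one functional to separate all nodes of each level, and we need room for the kinks of a strictly convex function.

**Lemma 5.3.** *Suppose the separable space $X$ has the CPCP but not the RNP. For $n\ge1$, let $a_n\in B_{X^*}$ and let $I_n$ be a nonempty open interval. There exist a rooted tree with finite levels $\mathcal T_0,\mathcal T_1,\dots$ and no terminal nodes, nonempty closed convex sets $K_s\subseteq B_X$ indexed by its nodes, $q\in B_{X^*}\setminus\{0\}$, and numbers $\delta_n>0$ and $c_n\in I_n$, such that:*

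(i) *$K_s$ is the closed convex hull of the sets $K_{s'}$, where $s'$ runs through the children of $s$;*

(ii) *the sets $K_s$ have empty intersection along each infinite branch;*

(iii) *for $n\geq1$, the intervals $q(K_s)$, $s\in\mathcal T_n$, are pairwise at distance at least $\delta_n$;*

(iv) *for $n\ge1$ and $s\in\mathcal T_n$, the function $a_n-c_n$ has constant nonzero sign on $K_s$.*

*Proof.* Choose $\varepsilon>0$ and a nonempty closed convex set $C\subseteq B_X$ whose slices all have diameter greater than $3\varepsilon$. Its weak\* closure $D\subseteq X^{**}$ has the same property. Let $(v_n)$ be dense in $X$, and let $W_n$ be the union of the balls $B(v_j;\varepsilon)$, $j\le n$, taken in $X^{**}$.

*Step 1: extreme points outside $W_n$.* Let $S$ be a slice of $D$ and let $B$ be one of these balls. Suppose all extreme points of $D$ in $S$ belong to $B$. By the Krein–Milman theorem,
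$$D=\operatorname{conv}\big((D\cap B)\cup(D\setminus S)\big).$$
Points of a sufficiently thin slice parallel to $S$ put arbitrarily little weight on $D\setminus S$. Such a slice has diameter less than $3\varepsilon$, a contradiction.

So $S\setminus B$ contains an extreme point, and hence a slice by Fact 2.6. Repeating this $n$ times, we see that each slice contains an extreme point outside $W_n$. By separation, the convex hull of these extreme points is weak\* dense in $D$.

*Step 2: the tree.* We construct nested slices $S_s$ of $D$, pairwise disjoint on each level. The root carries $D$, and $q_0=0$.

Suppose level $n-1$ is built. Let $s\in\mathcal T_{n-1}$, write $S_s=D\cap\{u>c\}$, and put $M=\sigma_D(u)$. By Fact 2.7, there is a weak\* open set
$$O\subseteq\{u>M-2^{-n}(M-c)\}$$
with $O\cap C\ne\emptyset$ and $\operatorname{diam}(O\cap C)\le2^{-n}$. Then $\operatorname{diam}(O\cap D)\le2^{-n}$ too. Pick $x_s\in O\cap C$.

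By Step 1, $O$ contains a convex combination of distinct extreme points outside $W_n$. Those not in $S_s$ have total weight less than $2^{-n}$. Label the others $e_{s'}$, declare their labels to be the children of $s$, and normalize their weights to $\lambda_{s'}$. If each $e_{s'}$ is replaced by a sufficiently weak\* close $\zeta_{s'}\in D$, the original combination stays in $O\cap D$. Consequently,
$$\Big\|x_s-\sum_{s'}\lambda_{s'}\zeta_{s'}\Big\|\le3\cdot2^{-n}.\tag{5.3}$$

Do this for every $s\in\mathcal T_{n-1}$. The resulting points $e_{s'}$, $s'\in\mathcal T_n$, are distinct. The open set
$$\operatorname{int}B_{X^*}\cap\bigcap_{1\le k<n}\operatorname{int}B(q_k;\delta_k)$$
contains $q_{n-1}$, so it contains a functional $q_n$ taking distinct values at these points. Choose $0<\delta_n\le2^{-n}$ so that those values are more than $4\delta_n$ apart. Choose $c_n\in I_n$ different from every $\langle a_n,e_{s'}\rangle$.

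By Fact 2.6, there are slices $e_{s'}\in S_{s'}\subseteq S_s\setminus W_n$ so small that

- (5.3) holds for all $\zeta_{s'}\in S_{s'}$;
- $|q_n-\langle q_n,e_{s'}\rangle|<\delta_n/2$ on $S_{s'}$;
- $a_n-c_n$ has constant sign and is bounded away from zero on $S_{s'}$.

This completes the induction. The sequence $(q_n)$ converges to some $q\in B_{X^*}$ with $\|q-q_n\|\le\delta_n$. The sets $q_n(S_s)$, $s\in\mathcal T_n$, are at least $3\delta_n$ apart, so the sets $q(S_s)$ are at least $\delta_n$ apart.

*Step 3: averaging.* For $s\in\mathcal T_n$ and $k>n$, average the points $x_{s''}$ over the descendants $s''\in\mathcal T_k$ of $s$, using the product weights. By (5.3), these averages form a Cauchy sequence in $k$. The limits satisfy
$$\bar x_s\in\operatorname{cl}(S_s\cap C),\qquad\bar x_s=\sum_{s'}\lambda_{s'}\bar x_{s'}.$$
Let $K_s$ be the closed convex hull of $\bar x_s$ and of all $\bar x_{s''}$ with $s''$ a descendant of $s$. Then (i) holds, and $K_s\subseteq\operatorname{cl}(S_s\cap C)$ gives (iii) and (iv).

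A point in the intersection along a branch would be at distance at least $\varepsilon$ from every $v_j$. This proves (ii). By (i) and (ii), some level has at least two nodes, so $q\ne0$. □

**Theorem 5.4.** *Suppose the separable space $X$ has the CPCP but not the RNP. Then there are a finite supercoercive Legendre function $f$ and $q\in X^*\setminus\{0\}$ such that no line $z+\mathbb Rq$ with $\|z\|\le1/4$ is contained in $\operatorname{ran}\nabla f$.*

*Proof.* Let $(a_n,I_n)$ enumerate all pairs consisting of a member of a countable point-separating subset of $B_{X^*}$ and a nonempty open interval with rational endpoints. Apply Lemma 5.3, and write $K$ for the set at the root.

Choose $\varepsilon_n>0$ so small that $\sum_n\varepsilon_n|c_n|<\infty$ and the tails $r_n=\sum_{k\ge n}\varepsilon_k$ satisfy
$$r_1\le\frac14,\qquad\sum_{n\ge1}|\mathcal T_n|^2\,\frac{4r_n}{\delta_n}<\frac14.\tag{5.4}$$
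Put
$$h(x)=\sum_n\varepsilon_n|\langle a_n,x\rangle-c_n|,\qquad\varphi=d_K+d_K^2+h.$$
Each nondegenerate segment crosses some hyperplane $\{a_n=c_n\}$, so $h$ is strictly convex. By Lemma 5.1, it suffices to prove the assertion for $\operatorname{ran}\partial\varphi$.

Fix $z$ with $\|z\|\le1/4$. Suppose that $t\in[0,1/4]$ and $z+tq\in\partial\varphi(x)$. There is $w\in\partial h(x)$ such that
$$p=z+tq-w\in\partial(d_K+d_K^2)(x),\qquad\|p\|\le3/4.$$
For $k\in K$ we have $d_K(x)\le\langle p,x-k\rangle\le\frac34\|x-k\|$. Hence $x\in K$, and $x$ maximizes $p$ on $K$.

By Lemma 5.3(ii), there are $n\ge1$ and $s\in\mathcal T_{n-1}$ such that $x$ belongs to $K_s$ but to none of the sets attached to the children of $s$. Suppose one child $s'$ had a strictly larger value $\sigma_{K_{s'}}(p)$ than all the others. Approximate $x$ by convex combinations as in Lemma 5.3(i). Since $x$ maximizes $p$ on $K_s$, the weights of the other children tend to zero, and so $x\in K_{s'}$. This is excluded. Thus two distinct children satisfy
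$$\sigma_{K_{s'}}(p)=\sigma_{K_{s''}}(p).\tag{5.5}$$

By Lemma 5.3(iv), the sum of the first $n-1$ terms of $h$ is affine near $x$, with a gradient $w_s$ that depends only on $s$. The remainder is $r_n$-Lipschitz, so $\|w-w_s\|\le r_n$. Define
$$\Delta(\tau)=\sigma_{K_{s'}}(z+\tau q-w_s)-\sigma_{K_{s''}}(z+\tau q-w_s).$$
By (5.5), $|\Delta(t)|\le2r_n$. Label the two children so that $q(K_{s'})$ lies to the right of $q(K_{s''})$. Then Lemma 5.3(iii) gives
$$\Delta(\tau')-\Delta(\tau)\ge\delta_n(\tau'-\tau)\qquad(\tau'>\tau).$$
So $t$ belongs to an interval of length at most $4r_n/\delta_n$, determined by $z$, $s'$ and $s''$ alone. By (5.4), these intervals cannot cover $[0,1/4]$. □

## 6. When Legendre Functions are Generically Zone Consistent

### 6.1. Prescribed constraints

**Theorem 6.1 (Generic Duality).** *Suppose $X$ has the CPCP, $f$ is Legendre, and $C_1,C_2,\dots$ are admissible. For generic $z\in V$:*

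(i) *$f^*$ is Fréchet differentiable at $z$, its derivative $y$ belongs to $\operatorname{int}\operatorname{dom}f$, and $\nabla f(y)=z$;*

(ii) *each $P_{C_i}y$ is a single point of $\operatorname{int}\operatorname{dom}f$, and this point is a strong minimizer of $f-z$ on $C_i$.*

*Proof.* By Lemma 2.4(ii), Theorem 3.2 applies to $f$ and to each $f+\iota_{C_i}$. Also $V\subseteq\operatorname{int}\operatorname{dom}(f+\iota_{C_i})^*$. Intersect the resulting residual sets, and use Fact 2.3 and Lemma 2.4(ii). □

**Corollary 6.2.** *For separable $X$, the following are equivalent.*

(i) *$X$ has the CPCP.*

(ii) *The conclusions of Theorem 6.1 hold for every Legendre function and every sequence of admissible sets.*

(iii) *The gradient of every Legendre function on $X$ has nonmeagre range.*

*Proof.* (i)⇒(ii) is Theorem 6.1. (ii)⇒(iii) holds because $V\neq\emptyset$. (iii)⇒(i) follows from Theorem 5.2. □

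### 6.2. Prescribed directions

**Theorem 6.3 (Generic Zones).** *Suppose $X$ has the RNP, $f$ is Legendre, and $\Sigma$ is a σ-compact linear subspace of $X^*$. For generic $z\in V$, the set*
$$Z=\{y\in\operatorname{int}\operatorname{dom}f:\nabla f(y)\in z+\Sigma\}$$
*has the following properties.*

(i) *$\nabla f$ is a bijection from $Z$ onto $(z+\Sigma)\cap V$.*

(ii) *If $y\in Z$ and $C$ is admissible with $\operatorname{dom}\sigma_C\subseteq\Sigma$, then $P_Cy$ is a single point of $Z$.*

*Consequently, every sequence of successive Bregman projections onto such sets, started in $Z$, is well defined.*

*Proof.* Let $z\in V$ have the property in Theorem 4.2.

(i) By Lemma 2.4, only surjectivity needs proof. Let $z'\in(z+\Sigma)\cap V$, and let $(x_n)\subseteq\operatorname{dom}f$ be minimizing for the coercive function $f-z'$. The sequence $(x_n,f(x_n))$ is bounded. Any weak\* cluster point $(\xi,\rho)$ belongs to $\Gamma$ and satisfies $\langle z',\xi\rangle-\rho=f^*(z')$. Hence $z'\in\operatorname{ran}\nabla f$.

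(ii) Put $z_1=\nabla f(y)\in V$ and $\mu=\inf_C(f-z_1)$. Fenchel duality gives $w\in X^*$ with
$$-\mu=f^*(z_1-w)+\sigma_C(w).\tag{6.1}$$
Then $w\in\operatorname{dom}\sigma_C\subseteq\Sigma$, so $z_2=z_1-w$ belongs to $z+\Sigma$.

Take a minimizing sequence $(x_n)$ in $C\cap\operatorname{dom}f$, and a weak\* cluster point $(\xi,\rho)$ of the bounded sequence $(x_n,f(x_n))$. Then
$$\langle z_1,\xi\rangle-\rho=-\mu,\qquad\langle z_2,\xi\rangle-\rho\le f^*(z_2),\qquad\langle\cdot,\xi\rangle\le\sigma_C.$$
Comparison with (6.1) gives $\langle z_2,\xi\rangle-\rho=f^*(z_2)$ and $\langle w,\xi\rangle=\sigma_C(w)$.

By Theorem 4.2, there is $x\in X$ with $\nabla f(x)=z_2$ that agrees with $\xi$ on $\Sigma$. Since $\Sigma$ contains the barrier cone, $\langle\cdot,x\rangle\le\sigma_C$ on all of $X^*$. Thus $x\in C$ and $w\in N_C(x)$. By Lemma 2.4(ii), $P_Cy=\{x\}\subseteq Z$. □

**Example 6.4.** Let $X$ have the RNP and let $f$ be Legendre. One may take, for instance, the function on $\ell_1$ with nonsmooth conjugate from [2, Example 6.7].

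(i) Given $a_1,a_2,\dots\in X^*$, let $\Sigma$ be their linear span. One generic starting point then serves all admissible sets
$$\{x:(\langle a_1,x\rangle,\dots,\langle a_k,x\rangle)\in L\},$$
where $k\ge1$ and $L\subseteq\mathbb R^k$ is closed and convex. This covers projections onto admissible hyperplanes and half-spaces with these normals, in any order and for all right-hand sides.

(ii) Given a compact operator $A$ from $X$ into a Banach space, let $\Sigma=\operatorname{ran}A^*$, which is σ-compact. By Fenchel duality, the theorem covers all admissible constraints $\|Ax-b\|\le\delta$ that have a strictly feasible point.

For the converse, we relate parallel hyperplanes to lines of slopes.

**Lemma 6.5.** *Let $f$ be a finite supercoercive Legendre function, $y\in X$ and $q\in X^*\setminus\{0\}$. If $P_Hy\ne\emptyset$ for every hyperplane $H=\{q=b\}$, then $\nabla f(y)+\mathbb Rq\subseteq\operatorname{ran}\nabla f$.*

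*Proof.* Let $z\in\nabla f(y)+\mathbb Rq$, and let $(x_n)$ be minimizing for $f-z$. This sequence is bounded, so we may assume $\langle q,x_n\rangle\to b$. Let $x$ be the projection of $y$ onto $\{q=b\}$. By Lemma 2.4(ii), $\nabla f(x)=z+\lambda q$ for some $\lambda$. Hence
$$(f-z)(x_n)\ge(f-z)(x)+\lambda(\langle q,x_n\rangle-b).$$
Passing to the limit shows that $x$ minimizes $f-z$. □

**Corollary 6.6.** *For separable $X$, the following are equivalent.*

(i) *$X$ has the RNP.*

(ii) *The conclusions of Theorem 6.3 hold for every Legendre function and every σ-compact subspace of $X^*$.*

(iii) *For every Legendre function $f$ and every $q\neq0$, a generic $z\in V$ is the slope of a point that has a Bregman projection onto each admissible hyperplane $\{q=b\}$.*

*Proof.* (i)⇒(ii) is Theorem 6.3. For (ii)⇒(iii), take $\Sigma=\mathbb Rq$.

Assume (iii). Then $X$ has the CPCP by Corollary 6.2. If $X$ failed the RNP, take $f$ and $q$ from Theorem 5.4, so that $V=X^*$. By Lemma 6.5, no $z$ with $\|z\|\le1/4$ would have the property in (iii), a contradiction. □

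**Remark 6.7.** On the predual of the James tree space, the two requirements of Sec. 1.2 therefore differ for a single Legendre function and a single normal $q$. For any countable set of right-hand sides $b$, a generic slope works for all the hyperplanes $\{q=b\}$. Yet no slope of norm at most $1/4$ works for every real $b$.

**Remark 6.8.** Some restriction on the constraints in Theorem 6.3 is necessary. Let $f=\frac12\|\cdot\|^2$ on a smooth, rotund, nonreflexive space. Let $a$ be a functional that does not attain its norm, let $H=\{a=1\}$, and let $C=[0,c]$ with $c\in H$. Whenever $\langle\nabla f(y),c\rangle<0$, we have $P_Cy=\{0\}$, while $P_H0=\emptyset$. So no slope in this open half-space permits both steps.

**Remark 6.9.** The converse implications have been proved only for separable spaces, and the results concern the existence of the iterates, not their convergence. For a fixed finite list of admissible hyperplanes, Theorem 6.3 shows that the RNP suffices for the whole cyclic iteration to be generically well defined. Whether the CPCP suffices in this intermediate situation is not decided here.
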